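# DELAYED STEPSIZES MEET FIXED BATCHES: THE EXPONENT $1+\sqrt2$ FOR DIMENSION-FREE TUNING OF ZO-ADANESTEROV

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ZO-AdaNesterov has oracle complexity linear in the dimension $d$ with stepsize parameters that do not depend on $d$, provided it samples at least $d$ directions per step. We determine what happens with fewer directions. We consider exact function values, smooth convex or nonconvex objectives, constant momentum, and accuracies polynomially small in $d$. With a fixed batch and fixed parameters, the worst-case dimension exponent is $(1+p)/(1-p)$, where $p\in[1/2,1)$ is the power in the stepsize denominator. The usual square root therefore gives cubic dependence. We then allow any dimension-free nonincreasing function of the accumulated past squared estimates as the stepsize. Every such rule pays a factor $d^{1+\sqrt2-o(1)}$ in infinitely many dimensions, and the power $p=1-1/\sqrt2$ achieves $\mathcal O(d^{1+\sqrt2})$.

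## 1 INTRODUCTION

Adaptive stepsizes are meant to find the scale of a problem automatically. In zeroth-order optimization that scale depends on the dimension. A gradient estimate built from $m$ random directions inflates the squared gradient norm, on average, by
$$\kappa=1+\frac{d-1}{m}.$$
Classical methods compensate with a dimension-dependent stepsize (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017).

Anonymous (2026), henceforth the *source paper*, introduced ZO-AdaNesterov. It combines Nesterov momentum with a *delayed* AdaGrad stepsize, which excludes the current estimate and uses a power $p=1/2+\epsilon$. With exact function values, its complexity is $\mathcal O(d/\delta)$ for convex objectives and $\mathcal O(d/\delta^2)$ for nonconvex objectives. The conditions on its stepsize do not involve $d$.

These guarantees require $m\ge d$, which makes $\kappa\le2$. The source paper's language-model experiments instead use 10 or 50 directions in dimensions above $10^8$. This raises a **question**:

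*With few directions per step, how close to linear dimension dependence can a delayed adaptive stepsize come without being retuned for the dimension?*

### 1.1 Summary of Our Contributions

All results concern exact function values and constant momentum. The lower bounds concern accuracies $\delta\le d^{-C}$.

1. **Exact exponents for power rules.** For fixed parameters and $1-1/\sqrt2\le p<1$, the iteration complexity has exponent $\max\{1+p,2-p\}/(1-p)$ in $\kappa$. In particular, the source paper's batch of order $d$ is necessary for its linear bounds.
2. **A barrier for every rule.** For fixed $m$, no dimension-free nonincreasing function of the delayed accumulator has dimension exponent below $1+\sqrt2$.
3. **An optimal rule.** The power $p_*=1-1/\sqrt2\approx0.293$ attains the barrier. It corresponds to $\epsilon\approx-0.207$, outside the source paper's range.

| Rule | Batch | Dimension factor | Result |
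|---|---|---|---|
| $p\in[1/2,1)$, small initial step | $m=d$ | $\mathcal O(d)$ | Source paper |
| $p=1/2$ | $m\le d$ | $d^3/m^2$ | Corollary 3.3 |
| $p=p_*$ | $m\le d$ | $m(d/m)^{1+\sqrt2}$ | Corollary 3.3 |
| Any rule (2) | fixed $m$ | at least $d^{1+\sqrt2-o(1)}$ infinitely often | Theorem 3.4 |

Table 1: The factor multiplying $1/\delta$ (convex) or $1/\delta^2$ (nonconvex) in the oracle complexity. The middle rows are tight up to $(d/m)^{o(1)}$.

### 1.2 Related work

**Adaptive Stepsize.** Li & Orabona (2019) analyzed delayed stepsizes with power $1/2+\epsilon$. We use their Hölder argument for fractional moments and the source paper's weighted descent estimates. Splitting a run at the time its stepsize becomes stable follows Ward et al. (2019). Faw et al. (2022) and Attia & Koren (2023) prove adaptivity to multiplicative noise for stepsizes that include the current gradient.

**Lower Bounds.** Yang et al. (2023) show that untuned SGD can overshoot and then spend a long time on a flat slope. Our nonconvex example uses that idea, with the overshoot caused by random directions and the final stepsize forced by an energy balance. Jiang et al. (2024) and Ou & Wang (2026) give lower bounds for specific first-order AdaGrad rules. We know of no earlier result that identifies the optimal dimension exponent over delayed rules.

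**Zeroth-Order Optimization.** Song et al. (2026) study mean-square stability at constant stepsizes. Xia & Yuan (2026) prove algorithm-independent lower bounds that are linear in $d$. Our bounds are superlinear and concern a class of algorithms.

## 2 SETUP AND ALGORITHMS

### 2.1 Setup

Let $f:\mathbb R^d\to\mathbb R$ have a 1-Lipschitz gradient and minimum $f^*$. For a starting point $w_1$, we consider two classes.

- **Convex (C).** The function $f$ is convex and has a minimizer $x^*$ with $\|w_1-x^*\|\le1$. The error is $\mathrm{err}_T=f(\bar w_T)-f^*$, where $\bar w_T=T^{-1}\sum_{n\le T}w_n$.
- **Nonconvex (NC).** We have $f(w_1)-f^*\le1$. The error is $\mathrm{err}_T=\min_{n\le T}\|\nabla f(w_n)\|^2$.

Accuracy $\delta$ means $\mathrm{err}_T\le\delta$ in (C) and $\mathrm{err}_T\le\delta^2$ in (NC). The *oracle complexity* is $(m+1)T_0$, where $T_0$ is the least integer such that every horizon $T\ge T_0$ gives this accuracy with probability at least $1/2$ on every function in the class.

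We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on the history before step $n$.

### 2.2 Algorithms

Fix $\theta\in[0,1)$ and $0<\mu_1\le1/d$. Set $\mu_n=\mu_1/n$ and $x_1=w_1$. With independent uniform unit vectors $u_{i,n}$, the iteration is
$$g_n=\frac d{m\mu_n}\sum_{i=1}^m\big(f(x_n+\mu_nu_{i,n})-f(x_n)\big)u_{i,n},$$
$$w_{n+1}=x_n-\eta_ng_n,\qquad x_{n+1}=w_{n+1}+\theta(w_{n+1}-w_n).\tag{1}$$

**Stepsizes Statement.** A *rule* is a nonincreasing function $\varphi:[0,\infty)\to(0,\infty)$, chosen independently of $d,m,T$. It defines
$$\eta_n=\varphi\Big(\sum_{i<n}\|g_i\|^2\Big).\tag{2}$$
ZO-AdaNesterov uses the *power rule* $\varphi(s)=a(b+s)^{-p}$ with $a,b>0$. We say that $\varphi$ has *decay $p$* if $\varphi(s)\le a(b+s)^{-p}$ for some $a,b>0$ and all $s$.

Constants may depend on $\varphi,\theta,a,b,p$ and the tolerance $\beta$ below. They never depend on $d,m,T,\mu_1$ or $f$.

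## 3 MAIN RESULTS

**Technical Statement.** Three effects determine the exponent.

- **Overshoot.** On a quadratic, the first step has length about $\sqrt\kappa$ and the second about $\kappa\varphi(\kappa)$. Call the larger squared length $\mathcal E$.
- **Energy balance.** The quadratic cannot relax until the stepsize falls to about $1/\kappa$. Relaxing also drives the accumulator to a value $S$ with $\int_0^S\varphi\gtrsim\kappa\mathcal E$.
- **Slow descent.** The overshoot also displaces the iterate in other coordinates. There it must descend a shallow slope with the reduced stepsize.

For a power rule with $p\le1/2$, the two parts of the energy balance give exponents $3-2p$ and $(2-p)/(1-p)$. They cross at $p_*$.

### 3.1 Oracle Complexity of Power Rules

Define
$$\gamma(p)=\frac{\max\{1+p,\,2-p\}}{1-p}.$$
Thus $\gamma(1/2)=3$ and $\gamma(p_*)=1+\sqrt2$. The upper bound is proved in Appendix B.

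**Theorem 3.1.** *Use a power rule with $p_*\le p<1$ and any $a,b>0$. For all $d,m,T$ and every $f$ in (C) or (NC),*
$$\mathbb E\big[\mathrm{err}_T^{1-p}\big]\le\big(C\kappa^{\gamma(p)}/T\big)^{1-p}.$$
*In (NC), the bound also holds for the squared gradient norm at a uniformly chosen iterate.*

The lower bound is proved in Appendices C and D.

**Theorem 3.2.** *Let $\varphi$ have decay $p\in(0,1)$, and put*
$$\mathcal E=\max\{\kappa,\kappa^2\varphi(\kappa)^2\},\qquad \Lambda=\mathcal E\max\{\kappa,(\kappa\mathcal E)^{p/(1-p)}\}.$$
*For every $\beta>0$ there are $\kappa_0,C$ such that, whenever $\kappa\ge\kappa_0$ and $T\ge d^C$, each of (C) and (NC) contains a function with*
$$\mathbb P\big(\mathrm{err}_T\ge\kappa^{-\beta}\Lambda/T\big)\ge1-\beta.$$

For a power rule, $\Lambda\ge c\kappa^{\gamma(p)}$. Markov's inequality and the two theorems give the following.

**Corollary 3.3.** *Fix a power rule with $p_*\le p<1$. Its oracle complexity is $\mathcal O(m\kappa^{\gamma(p)}/\delta)$ in (C). For every $\beta>0$, it is $\Omega(m\kappa^{\gamma(p)-\beta}/\delta)$ when $\kappa\ge\kappa_0$ and $\delta\le d^{-C}$. The same holds in (NC) with $\delta^2$ in the denominators.*

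Since $m\kappa\ge d$ and $\gamma(p)>1$, linear dependence on $d$ requires $m=\Omega(d)$.

### 3.2 A Barrier for Every Rule

The next theorem needs no decay or continuity assumption. Its proof is in Appendix E.

**Theorem 3.4.** *Fix any rule $\varphi$, momentum $\theta\in[0,1)$, batch size $m$, and $\beta>0$. There are a constant $C$ and infinitely many $d$ such that, for every $T\ge d^C$, each of (C) and (NC) contains a function with*
$$\mathbb P\big(\mathrm{err}_T\ge d^{1+\sqrt2-\beta}/T\big)\ge1-\beta.$$

**Remark 3.5.** Exact values satisfy the source paper's Assumptions 1 and 2 at every noise level, so the lower bounds also apply to its stochastic classes. They do not apply to parameters retuned for each dimension, or to stepsizes that use the current estimate.

## 4 CONCLUSION

With dimension-free parameters, the linear complexity of ZO-AdaNesterov depends on its large batch. For a fixed batch, exact values and high accuracy, the square-root rule has dimension exponent 3. Changing the power lowers this to $1+\sqrt2$, and no rule of the form (2) lowers it further. The optimal joint dependence on dimension and sample noise remains open for this class.

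# APPENDIX

## A Properties of the Iteration and the Estimator

Put $q=1-\theta$, $h=\varphi(0)$, $v_1=0$, $v_n=w_n-w_{n-1}$, and $z_n=w_n+\theta v_n/q$. Then (1) gives
$$v_{n+1}=\theta v_n-\eta_ng_n,\quad z_{n+1}=z_n-\eta_ng_n/q,\quad w_{n+1}=\theta w_n+qz_{n+1},\quad x_n=\theta w_n+qz_n.$$
We use three consequences, which also hold after any fixed orthogonal projection.

**(M1)** The points $w_n,x_n$ are convex combinations of $z_1,\dots,z_n$, and lie within $\|v_n\|/q$ of $z_n$.

**(M2)** Each of $w_n,x_n,z_n$ equals $w_1-\sum_{i<n}c_i\eta_ig_i$ for deterministic coefficients $c_i\in[1,1/q]$.

**(M3)** Let $\bar v_n=\sum_{i<n}\theta^{n-1-i}\eta_i\|g_i\|$. Then $\|v_n\|\le\bar v_n$ and $\|x_{n+1}-x_n\|\le2\bar v_{n+1}$. For nonincreasing weights $\omega_n\ge0$,
$$\sum\omega_n\bar v_{n+1}^2\le q^{-2}\sum\omega_n\eta_n^2\|g_n\|^2,\qquad \sum\omega_n\|z_n\|^2\le C\sum\omega_n\|x_n\|^2.$$

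Both sum inequalities follow from Cauchy–Schwarz with geometric weights. For the second, $w_n=(x_n+\theta w_{n-1})/(1+\theta)$ gives $\|z_n\|\le C\sum_{i\le n}2^{i-n}\|x_i\|$.

Let $U_n=\frac dm\sum_iu_{i,n}u_{i,n}^\top$, and let $f_\mu$ be the average of $f$ over balls of radius $\mu$. The standard smoothing identity and smoothness give
$$\mathbb E_ng_n=\nabla f_{\mu_n}(x_n),\qquad \|g_n-U_n\nabla f(x_n)\|\le\frac1{2n}.\tag{3}$$

**Lemma A.1.** *Let $u$ be a uniform unit vector in dimension $k\ge17$. For $v,l\ge0$ and every vector $y$,*
$$\mathbb E(v+\|y+lu\|^2)^{-2}\le(v+\|y\|^2+l^2/2)^{-2}.$$
*Consequently, independent copies satisfy $\mathbb E\|\sum l_iu_i\|^{-4}\le4(\sum l_i^2)^{-2}$.*

*Proof.* Assume $l>0$. Put $W=v+\|y\|^2+l^2$ and $t=2l\|y\|/W\le1$. The left side equals $W^{-2}\mathbb E(1+t\xi)^{-2}$, where $\xi$ is a coordinate of $u$. The beta integral gives $\mathbb E(1+\xi)^{-2}=(k-2)/(k-5)\le5/4$. By symmetry,
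$$\mathbb E(1+t\xi)^{-2}=\sum_{i\ge0}(2i+1)t^{2i}\mathbb E\xi^{2i}\le1+\frac{t^2}4\le1+\frac{l^2}W\le\Big(1-\frac{l^2}{2W}\Big)^{-2}.$$
Iterating proves the second claim. □

**Lemma A.2.** *Let $U$ have the law of $U_n$, and let $e,e'$ be unit vectors.*

*(i) We have $\mathbb E\|Ue\|^2=\kappa$ and $\mathbb E\langle Ue,e'\rangle^2\le3$. Also $\mathbb P(\|Ue\|\ge\sqrt\kappa/2)\ge\pi_0$ for an absolute $\pi_0>0$.*

*(ii) Suppose $\kappa\ge2$ and $E\subset e^\perp$ is a subspace of dimension $k\ge\max\{17,d/3\}$. Then the component of $Ue$ in $E$ satisfies $\mathbb P(\|(Ue)^E\|\le t\sqrt\kappa)\le Ct^{1/4}$ for $0<t<1$.*

*Proof.* (i) The vector $d\langle u,e\rangle u$ has mean $e$, second moment $d$, and fourth moment at most $3d^2$, because $\mathbb E\langle u,e\rangle^4=3/(d(d+2))$. Independence gives the first claim, and Jensen and Cauchy–Schwarz give the second. For i.i.d. centered vectors,
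$$\mathbb E\Big\|\sum_{i\le m}Y_i\Big\|^4\le m\mathbb E\|Y_1\|^4+3m^2(\mathbb E\|Y_1\|^2)^2.$$
Hence $\mathbb E\|Ue\|^4\le C\kappa^2$, and Paley–Zygmund gives the third claim.

(ii) Put $\xi_i=d\langle u_i,e\rangle^2\|u_i^E\|^2$. The density of $\sqrt d\langle u_i,e\rangle$ is uniformly bounded, and $\mathbb E\|u_i^E\|^{-2}=(d-2)/(k-2)\le4$. Thus $\mathbb P(\xi_i\le t)\le Ct^{1/4}$. By Markov's inequality, at least half of the $\xi_i$ exceed $t$, except with probability $Ct^{1/4}$.

Given all $\langle u_i,e\rangle$ and $\|u_i^E\|$, the summands of $(Ue)^E$ have independent uniform directions. On the preceding event, their squared lengths total $dm^{-2}\sum\xi_i\ge t\kappa/4$. Lemma A.1 bounds the remaining probability by $64t^2$. □

## B Energy Lemmas and Proof of Theorem 3.1

Sums in this appendix run over $n\le T$. At a finite horizon all iterates are bounded by deterministic constants, so all expectations are finite. Put
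$$G_n=\|\nabla f(x_n)\|,\qquad Q=\mathbb E\sum\eta_n^2\|g_n\|^2.$$
Let $e_n=f(w_n)-f^*$ in (C), and $e_n=\|\nabla f(w_n)\|^2$ in (NC).

**Lemma B.1.** *For every rule, $\mathbb E\sum\eta_n(G_n^2+e_n)\le C(1+Q)$.*

*Proof.* Let $r_n=\mu_n^2+\|v_n\|^2+\eta_n^2\mathbb E_n\|g_n\|^2$. By (M3), $\mathbb E\sum r_n\le C(1+Q)$. Since $\|\mathbb E_ng_n-\nabla f(z_n)\|\le\mu_n+\|v_n\|/q$, smoothness gives
$$\mathbb E_nf(z_{n+1})\le f(z_n)-\frac{\eta_n}{2q}\|\nabla f(z_n)\|^2+Cr_n.$$
Sum, and use (M1) to pass from $z_n$ to $x_n$ and $w_n$.

In (C), convexity, smoothness and $f\le f_\mu\le f+\mu^2/2$ give
$$\langle\nabla f_{\mu_n}(x_n),z_n-x^*\rangle\ge f(z_n)-f^*-\tfrac12\mu_n^2-\tfrac12\|z_n-x_n\|^2.$$
Therefore
$$\mathbb E_n\|z_{n+1}-x^*\|^2\le\|z_n-x^*\|^2-\frac{2\eta_n}q(f(z_n)-f^*)+Cr_n.$$
Sum, and use $e_n\le2(f(z_n)-f^*)+\|w_n-z_n\|^2$. □

**Lemma B.2.** *If $\varphi$ has decay $p\in(0,1)$, then $Q\le C\kappa^{1+1/p}$. If also $p\ge p_*$, then $Q\le C\kappa^\zeta$, where $\zeta=\max\{1,2-2p\}$.*

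*Proof.* Define
$$S_n=b+\sum_{i\le n}\|g_i\|^2,\qquad t_n=\frac{\|g_n\|^2}{S_{n-1}},\qquad H_n=(\sqrt\kappa G_n-1/n)^+,$$
$$k_n=\min\{H_n^2/S_{n-1},1\},\qquad \psi_n=(H_n-\sqrt{S_{n-1}})^+.$$
The excess $\psi_n$ measures how far the accumulator lags behind the gradient. By (3) and Lemma A.2,
$$\mathbb P_n(\|g_n\|\ge H_n/2)\ge\pi_0,\qquad \mathbb E_n\|g_n\|^2\le2\kappa G_n^2+n^{-2}\le C(\psi_n^2+S_{n-1}k_n+n^{-2}).\tag{4}$$

**Step 1: the truncated part.** By (4), $\mathbb E_n\min\{t_n,1\}\ge\pi_0k_n/4$. For fixed real $\alpha$,
$$S_{n-1}^\alpha\min\{t_n,1\}\le C\int_{S_{n-1}}^{\min\{S_n,2S_{n-1}\}}s^{\alpha-1}ds.\tag{5}$$
Hence, for $b\le\bar S\le\infty$,
$$\mathbb E\sum S_{n-1}^\alpha k_n\mathbf 1_{\{S_{n-1}\le\bar S\}}\le C\int_b^{2\bar S}s^{\alpha-1}ds.\tag{6}$$

**Step 2: the excess.** For $\alpha>0$, put $\Psi_\alpha=\mathbb E\sum S_{n-1}^{-\alpha}\psi_n^2$. Smoothness gives $\psi_1\le\sqrt{2\kappa}$ and
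$$\psi_{n+1}\le\psi_n+\sqrt\kappa\|x_{n+1}-x_n\|+n^{-2}.$$
If $\psi_n>0$, then $S_n\ge\frac54S_{n-1}$ with conditional probability at least $\pi_0$. Thus $\mathbb E\sum S_n^{-\alpha}\psi_n^2\le(1-c)\Psi_\alpha$.

Multiply the recursion by $S_n^{-\alpha/2}$ and apply Minkowski's inequality in the norm $(\mathbb E\sum|\cdot|^2)^{1/2}$. Absorbing the contracted term and using (M3) yields
$$\Psi_\alpha\le C\kappa(1+J_\alpha),\qquad J_\alpha=\mathbb E\sum S_n^{-\alpha}S_{n-1}^{-2p}\|g_n\|^2.\tag{7}$$
Since $\|g_n\|^2/S_n\le\min\{t_n,1\}$, inequality (5) gives $J_1\le C$. So $\Psi_1\le C\kappa$. For $p\ge1/2$, this also gives $\Psi_{2p}\le C\kappa$.

**Step 3: a second pass for $1/4<p<1/2$.** The summand of $J_{2p}$ is at most $S_{n-1}^{1-4p}\min\{t_n,t_n^{1-2p}\}$. This minimum is increasing, concave and subadditive in $t_n$. By (4), its conditional expectation is at most
$$C\big[(\psi_n^2/S_{n-1})^{1-2p}+k_n+n^{-2}\big]\le C\kappa^{1-2p}\Big[k_n+\frac{\psi_n^2}{\kappa S_{n-1}}+n^{-2}\Big].$$
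Here we used that $k_n=1$ whenever $\psi_n>0$. Since $1-4p<0$, inequality (6) and $\Psi_1\le C\kappa$ give $J_{2p}\le C\kappa^{1-2p}$. Then (7) gives $\Psi_{2p}\le C\kappa^{2-2p}$.

**Step 4: absorption.** Take $\bar S=K\kappa^{1/p}$ with $K\ge b$. If $S_{n-1}>\bar S$, then $\eta_n\le aK^{-p}/\kappa$. By (4) and Lemma B.1, these indices contribute at most $CK^{-p}(1+Q)+C$ to $Q$. Choose $K$ so that $CK^{-p}\le1/2$. Applying (4) and (6) to the other indices gives
$$Q\le C\Big(1+\min\{\Psi_{2p},\bar S\Psi_1\}+\int_b^{2\bar S}s^{-2p}ds\Big).$$
This proves the first claim. The integral is $\mathcal O(1+\log\kappa)$ for $p\ge1/2$ and $\mathcal O(\kappa^{1/p-2})$ otherwise. For $p_*\le p<1/2$, we have $p>1/4$ and $1/p-2\le2-2p$. The second claim follows. □

*Proof of Theorem 3.1.* Concavity gives $S_n^{1-p}-S_{n-1}^{1-p}\le\eta_n\|g_n\|^2/a$. By (4) and the two lemmas, $\mathbb ES_T^{1-p}\le C\kappa^{1+\zeta}$. Since $\sum e_n\le S_T^p\sum\eta_ne_n/a$, Hölder's inequality gives
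$$\mathbb E\Big(\sum e_n\Big)^{1-p}\le\big(\mathbb ES_T^{1-p}\big)^p\Big(\frac1a\mathbb E\sum\eta_ne_n\Big)^{1-p}\le C\kappa^{p+\zeta}.$$
Now use $p+\zeta=(1-p)\gamma(p)$ and $\mathrm{err}_T\le T^{-1}\sum e_n$. Jensen's inequality handles the random iterate. □

## C Overshoot and Energy Balance

We argue along an arbitrary sequence of instances with $\kappa\to\infty$, which gives uniformity in the other parameters. "With high probability" (w.h.p.) means with probability tending to one. Write $X\prec Y$ *on an event* $\Omega$ if
$$\mathbb P(\Omega\cap\{X>\kappa^\tau Y\})\to0\quad\text{for every }\tau>0.$$
If no event is named, $\Omega$ is the whole space.

**Lemma C.1.** *Let $c_n\ge0$ be predictable and $\xi_n\ge0$ adapted, over a finite range of indices. Fix $K>0$. The following hold on any event $\Omega$.*

*(i) If $\mathbb E_n\xi_n\le c_n$ almost surely and $\sum c_n\prec\kappa^K$, then $\sum\xi_n\prec1+\sum c_n$.*

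*(ii) If $\mathbb P_n(\xi_n<tc_n)\le Ct^{1/8}$ almost surely for $0<t<1$, and $\sum\xi_n\prec\kappa^K$, then $\sum c_n\prec1+\sum\xi_n$.*

*Proof.* Fix $W>0$. For (i), keep the indices with $\sum_{i\le n}c_i\le W$. Markov's inequality gives
$$\mathbb P\Big(\sum c_n\le W,\ \sum\xi_n>W/t\Big)\le t.$$
For (ii), put $c_n'=\min\{c_n,(W-\sum_{i<n}c_i)^+\}$. Then $\mathbb E\sum c_n'\mathbf 1_{\{\xi_n<tc_n\}}\le Ct^{1/8}W$, so
$$\mathbb P\Big(\sum c_n\ge W,\ \sum\xi_n<tW/2\Big)\le2Ct^{1/8}.$$
Take $t=\kappa^{-\tau/2}$ with $\tau<1$, and use a union bound over the $\mathcal O(\log\kappa)$ dyadic values $W\in[1,\kappa^{K+2}]$. In (ii), the largest $W$ also excludes larger values of $\sum c_n$. □

Split $\mathbb R^d=A\oplus B\oplus\mathbb R$ with $\dim A=\lfloor(d-1)/2\rfloor$, and write $x=(x^A,x^B,y)$. For a small absolute constant $c_0>0$, set
$$f_0(x)=\tfrac{c_0}2\|x^A\|^2,\qquad w_1\in A,\qquad\|w_1\|=1/\log\kappa.$$
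Translation accommodates any other starting point. A *perturbed run of length $N\ge3$* follows the updates (1) and (2) with adapted vectors $g_n$ satisfying
$$\|g_n-U_n\nabla f_0(x_n)\|\le1/n\qquad(n\le N).$$

**Lemma C.2 (Overshoot).** *In a perturbed run, $\|w_n\|+\|x_n\|\prec\kappa^{(n-1)/2}$ and $\|g_n\|\prec\kappa^{n/2}$ for $n\le3$. W.h.p., $\eta_2\ge\varphi(\kappa)$ and $\eta_3\ge\varphi(\kappa^3)$. Moreover,*
$$\|w_n^A\|,\|x_n^A\|\succ\kappa^{(n-1)/2},\qquad\|g_n^A\|,\|g_n^B\|\succ\kappa^{n/2}\tag{8}$$
*for $n=1,2$, and also for $n=3$ if $\varphi(\kappa^3)\succ1$.*

*Proof.* The upper bounds follow inductively from Lemma A.2(i) and Markov's inequality. They give $\|g_1\|^2+\|g_2\|^2\le\kappa^3$ w.h.p. Also $\mathbb E\|g_1\|^2=o(\kappa)$. This proves the stepsize bounds.

In (8), the bound on $x_n^A$ implies those on $g_n$ by Lemma A.2(ii), applied to $A\cap(x_n^A)^\perp$ and to $B$. If $\eta_n\succ1$, then $\eta_ng_n^A$ dominates the previous iterates in (1). This gives the bounds on $w_{n+1}^A$ and $x_{n+1}^A$. □

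**Lemma C.3 (Energy balance).** *Let $\varphi$ have decay $p\in(0,1)$, and fix $0<\beta<1/4$. Put*
$$\eta_*=\frac{\kappa^\beta}{\max\{\kappa,(\kappa\mathcal E)^{p/(1-p)}\}},\qquad\hat S=(a/\eta_*)^{1/p},\qquad N=\lceil\hat S\rceil+3.$$
*Every perturbed run of length $N$ has $\eta_{N+1}\le\eta_*$ w.h.p.*

*Proof.* All estimates below are on $\Omega=\{\eta_{N+1}>\eta_*\}$. On this event $\sum_{n\le N}\|g_n\|^2\le\hat S$, and $\hat S$ is polynomially bounded in $\kappa$.

Write $X_n=\|\nabla f_0(x_n)\|$. For bounded predictable weights $\omega_n\ge0$, apply Lemma C.1(ii) with
$$c_n=\omega_n\kappa X_n^2,\qquad\xi_n=\omega_n\min\{\|(U_n\nabla f_0(x_n))^A\|^2,\kappa X_n^2\}.$$
Lemma A.2(ii) supplies the probability hypothesis. The perturbations are square-summable, so
$$\kappa\sum_{n\le N}\omega_nX_n^2\prec1+\sum_{n\le N}\omega_n\min\{\|g_n^A\|^2,\kappa X_n^2\}.\tag{9}$$

**Step 1: the quadratic relaxes.** Taking $\omega_n=1$ and using (M3) gives $\sum_{n\le N}\|z_n^A\|^2\prec\hat S/\kappa$. So, outside an event of vanishing probability, some $n\in[3,N]$ has $\|z_n^A\|\le1$. Let $\nu$ be the first such index, with $\nu=N$ if there is none. The indicators $\mathbf 1_{\{n<\nu\}}$ are predictable. Define
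$$D=\sum_{n<\nu}\eta_nX_n^2,\qquad V=\kappa\sum_{n<\nu}\eta_n^2X_n^2.$$
Note that $D\prec\hat S$.

**Step 2: dissipation dominates the injected energy.** Lemma A.2(i) gives $\mathbb E_n|\langle z_n^A,g_n\rangle|\le\|z_n^A\|(\sqrt3X_n+1/n)$. By (M3) and Lemma C.1(i),
$$\sum_{n<\nu}\eta_n|\langle z_n^A,g_n\rangle|\prec1+D.$$
Sum the identity
$$\|z_{n+1}^A\|^2-\|z_n^A\|^2=-\frac{2\eta_n}q\langle z_n^A,g_n\rangle+\frac{\eta_n^2}{q^2}\|g_n^A\|^2,$$
first over $n<\nu$ and then over each shorter initial range. Since $\|z_\nu^A\|\le1$, this and (M1) give
$$\sum_{n<\nu}\eta_n^2\|g_n^A\|^2\prec1+D,\qquad\max_{n\le\nu}X_n^2\prec1+D.$$
Now (9) with $\omega_n=\eta_n^2\mathbf 1_{\{n<\nu\}}$ gives $V\prec1+D$. The first two terms of $V$ give $V\succ\mathcal E\ge\kappa$ by Lemma C.2. Hence
$$\mathcal E\prec V\prec D,\qquad\max_{n\le\nu}X_n^2\prec D.\tag{10}$$
Since $V\ge\kappa\eta_*D$ on $\Omega$, we obtain $\kappa\eta_*\prec1$.

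**Step 3: dissipation inflates the accumulator.** Indices with $\eta_n>\kappa^{-1/2}$ contribute at most $\kappa^{-1/2}V$ to $D$, which is negligible by (10). Apply (9) with $\omega_n=\eta_n\mathbf 1_{\{n<\nu,\ \eta_n\le\kappa^{-1/2}\}}$, and split $\eta_n=\eta_{n+1}+(\eta_n-\eta_{n+1})$.

Monotonicity gives $\sum_{n\le N}\eta_{n+1}\|g_n\|^2\le\int_0^{\hat S}\varphi$. Over the retained indices, the differences $\eta_n-\eta_{n+1}$ sum to at most $\kappa^{-1/2}$. Therefore
$$\kappa D\prec1+\int_0^{\hat S}\varphi+\sqrt\kappa\max_{n\le\nu}X_n^2.$$
By (10), the last term can be absorbed. We get $\kappa\mathcal E\prec\hat S^{1-p}$, that is, $\eta_*(\kappa\mathcal E)^{p/(1-p)}\prec1$.

Steps 2 and 3 together give $\kappa^\beta\prec1$ on $\Omega$. This forces $\mathbb P(\Omega)\to0$. □

## D Proof of Theorem 3.2

Fix $0<\beta<1/4$, and take $\eta_*,N$ from Lemma C.3. If $\kappa\varphi(\kappa)\ge\kappa^{1/2+2\beta}$, set $j=2$ and $\rho=\kappa\varphi(\kappa)$. Otherwise set $j=1$ and $\rho=\sqrt\kappa$. Put
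$$R=\kappa^{-\beta}\rho,\qquad\Theta=2\eta_*T.$$
Then $R^2\ge\kappa^{-6\beta}\mathc{}\mathcal E$. For $T\ge hN/\eta_*$, Lemmas C.2 and C.3 show that every perturbed run of length $N$ satisfies
$$\eta_j\|g_j^B\|\succ\kappa^\beta R,\quad\text{and w.h.p.}\quad\max_{n\le j}(\|x_n\|+\|w_n\|)+1\le R/2,\quad\sum_{n\le T}\eta_n\le\Theta.\tag{11}$$

We construct examples with $\mathrm{err}_T\ge cR^2/\Theta$ w.h.p. Since $R^2/\Theta\ge\kappa^{-7\beta}\Lambda/(2T)$, renaming $\beta$ then proves the theorem. The quantities $R,N,1/\eta_*$ are polynomially bounded in $\kappa\le d$. Thus every requirement below that $T$ be large holds for $T\ge d^C$.

### D.1 The convex example

Set
$$f(x)=f_0(x)+\lambda\sqrt{1+\|x^B\|^2},\qquad\lambda=qR/\Theta.$$
For large $T$ we have $d\lambda\le1/(2N)$, and $f$ belongs to (C). The estimator is linear in the objective, so write $g_n=g_n^0+g_n^1$ for the two terms. Then $\|g_n^1\|\le d\lambda$ and $\|\mathbb E_ng_n^1\|\le\lambda$. By (3), this is a perturbed run of length $N$.

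By (M2), $\bar w_T^B=-\sum_{n<T}c_n\eta_ng_n^B$, with deterministic $c_n\in[0,1/q]$ and $c_j\ge1/2$. Let $Z=\sum c_n\eta_n(g_n^0)^B$. Because $f_0$ does not depend on $x^B$, each summand has a uniform direction given its length and the past.

Let $l_j$ be the length of the $j$th summand. Applying Lemma A.1 backwards to index $j$ gives
$$\mathbb E\big[\|Z\|^{-4};\ l_j\ge\kappa^{\beta/2}R\big]\le4\kappa^{-2\beta}R^{-4}.$$
By (11) and Markov's inequality, $\|Z\|\ge4R$ w.h.p.

The predictable part of $\sum c_n\eta_ng_n^1$ has norm at most $\lambda\Theta/q=R$ w.h.p. Its martingale part has second moment at most $h^2d^2\lambda^2T/q^2$, which is $o(R^2)$ for large $T$. Hence $\|\bar w_T^B\|\ge2R$ w.h.p., and
$$f(\bar w_T)-f^*\ge\lambda(2R-1)\ge qR^2/\Theta.$$

### D.2 The nonconvex example

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. Put $L=R\sqrt{\Theta/q}$ and
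$$f_1(y)=c_0R^2(1+\sin(y/L)),\qquad f(x)=f_0(x)+\chi(\|x^B\|/R)f_1(y).\tag{12}$$
For large $T$ we have $L\ge R$, so the Hessian of $f$ is bounded by an absolute multiple of $c_0$. Also $f\ge0=f(0)$. For small $c_0$, the function belongs to (NC). The Lipschitz constant of $f_1$ is $\lambda=c_0R^2/L$, and again $d\lambda\le1/(2N)$ for large $T$.

**Step 1: an auxiliary run.** Run the algorithm on $f_0$ for $n\le j$ and on $f_0+f_1$ afterwards. This is a perturbed run of length $N$, and neither objective depends on $x^B$.

Rotating the $B$-components of all directions at one step rotates $g_n^B$, and changes no stepsize or other component. So, given the lengths $l_n=\eta_n\|g_n^B\|$, the directions of the $g_n^B$ are independent and uniform.

**Step 2: the run never returns.** Condition on these lengths. By Lemma A.1, $\|z_n^B\|^{-4}$ is a supermartingale for $n>j$, with mean at most $4l_j^{-4}$. Therefore
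$$\mathbb P\big(\min_{j<n\le T}\|z_n^B\|\le3R\big)\le CR^4/l_j^4.$$
Outside this event, (M1) gives $\|x_n^B\|,\|w_n^B\|>2R$ whenever $n>j$ and $\bar v_n^B\le qR$. Here $\bar v_n^B=\sum_{i<n}\theta^{n-1-i}l_i$.

Let $n$ be the $k$th index after $j$ with $\bar v_n^B>qR$. By (M3),
$$\sum_{i<n}l_i^2\ge\max\{l_j^2,kq^4R^2\}.$$
By (M2) and Lemma A.1, the probability that $\min\{\|x_n^B\|,\|w_n^B\|\}\le2R$ at any such index is at most
$$\sum_{k\ge1}\frac{CR^4}{\max\{l_j^2,kq^4R^2\}^2}\le\frac{CR^2}{l_j^2}.$$
By (11), both norms exceed $2R$ for all $j<n\le T$ w.h.p.

On this event and the event in (11), the cutoff in (12) is 0 at every query through step $j$ and is 1 at every later query. By induction, the run on $f$ coincides with the auxiliary run.

**Step 3: the slope persists.** Since $|\partial_yf|\le\lambda$, the predictable displacement of the last coordinate of $z_n$ is at most $\lambda\Theta/q=c_0L$ w.h.p. By Doob's inequality and Lemma B.2, the maximum of its martingale part has second moment at most $CQ\le C\kappa^{1+1/p}$. This is $o(L^2)$ for large $T$.

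By (M1), the last coordinate of every $w_n$ then lies in $[-L,L]$ w.h.p. Thus $\|\nabla f(w_n)\|\ge\lambda\cos1\ge\lambda/2$ for $j<n\le T$. For $n\le j$, (8) gives $\|\nabla f(w_n)\|=c_0\|w_n^A\|\succ1$, whereas $\lambda\le1/\kappa$. We conclude that, w.h.p.,
$$\mathrm{err}_T\ge\lambda^2/4=c_0^2qR^2/(4\Theta).\qquad\square$$

## E Proof of Theorem 3.4

Every integer $\kappa\ge1$ occurs for $d=1+m(\kappa-1)$. Since $m$ is fixed, it suffices to obtain the exponent in $\kappa$. Let
$$p_0=\liminf_{s\to\infty}\frac{\log(1/\varphi(s))}{\log s}\in[0,\infty].$$
The rule has decay $p$ for every $0<p<p_0$.

**Case 1: $p_0\ge1/2$.** Apply Theorem 3.2 with $p$ just below $1/2$. Since $\mathcal E\ge\kappa$, we have $\Lambda\ge\kappa^{(1+p)/(1-p)}$. The exponent is arbitrarily close to 3.

**Case 2: $0<p_0<1/2$.** By monotonicity, there is a sequence of integers $\kappa\to\infty$ with $\varphi(\kappa)\ge\kappa^{-p_0-o(1)}$. Along it, $\mathcal E\ge\kappa^{2-2p_0-o(1)}$. Taking $p$ close to $p_0$ in Theorem 3.2 gives exponents arbitrarily close to
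$$\max\Big\{3-2p_0,\ \frac{2-p_0}{1-p_0}\Big\}.$$
The first expression decreases in $p_0$ and the second increases. Both equal $1+\sqrt2$ at $p_*$, so their maximum is at least $1+\sqrt2$.

**Case 3: $p_0=0$.** There is a sequence of integers $\kappa\to\infty$ with $\varphi(\kappa^3)\succ1$. Take
$$j=N=3,\qquad R=\kappa^{3/2-\beta},\qquad\eta_*=h,\qquad\Theta=2hT,$$
with $\beta<1/4$. Lemma C.2 and $\eta_n\le h$ give (11). Appendix D.1 used only (11), so it yields $\mathrm{err}_T\ge c\kappa^{3-2\beta}/T$ w.h.p. in (C).

For (NC), replace $f_0$ in (12) by
$$f_0(x)\big(1-\chi(\|x^A\|/R)\big)\big(1-\chi(\|x^B\|/R)\big).$$
This is nonnegative, has Hessian $\mathcal O(c_0)$, and equals $f_0$ on $\|x\|\le R/2$. The auxiliary run now uses $f_0$ for three steps and only $f_1$ afterwards. Steps 1 and 2 of Appendix D.2 apply unchanged.

In Step 3, replace Lemma B.2 by a direct estimate for the auxiliary run. Its first three steps have length $\prec\kappa^{3/2}$, which is $o(L)$ w.h.p. for large $T$. Later estimates have norm at most $d\lambda$. The remaining martingale therefore has second moment at most
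$$Cd^2\lambda^2T\le Cd^2R^2=o(L^2).$$
The rest of Step 3 gives $\mathrm{err}_T\ge c\kappa^{3-2\beta}/T$ w.h.p. Since $3-2\beta>1+\sqrt2$, this completes the proof. □
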